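# Distribution-Free PAC Aggregation of Linear Judgments Depends on the Arithmetic of the Noise Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

In the binary linear model of PAC judgment aggregation, the ground truth is a vector of $n$ signs. Each agent labels data using a copy in which every sign is flipped independently with probability $p<1/2$. Zhang and Conitzer showed that $O(n\log n)$ labels suffice when the attributes are i.i.d. and symmetric with a bounded third moment. We determine what happens when the data distribution is arbitrary and $p$ is fixed and known. Aggregation is impossible in high dimension, with any number of agents and labels, exactly when the odds $p/(1-p)$ are an algebraic unit. The worst-case number of agents is $2^{\Theta(n)}$ for every other algebraic $p$, and $2^{\Theta(n^2)}$ for almost every $p$. We also construct distributions under which all concepts are $\Omega(1/n)$ apart and the same lower bounds hold with one label per agent. On these distributions, $O(n\log n)$ agents with two labels each recover the ground truth exactly.

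## Introduction

One way to decide what an AI system should do is to show cases to many people and combine their verdicts. Zhang and Conitzer (2019) turned this into a learning problem. There is a correct concept, each agent holds a noisy copy of it, and the learner sees how each agent labels a few random data points.

Their strongest guarantees concern linear concepts. Suppose the weights are $\pm1$, agents get each sign wrong independently at a constant rate, and the attributes are i.i.d. and symmetric with a bounded third moment. Then $O(n\log n)$ labels recover the ground truth, even with one label per agent. Their lower bounds at constant noise are at most linear in $n$, and they ask whether similar guarantees hold under other assumptions.

The assumption on the data is the natural one to remove. Without noise, the same class is PAC learnable from $O(n)$ examples under every distribution. Does this survive aggregation? If not, can we at least compensate by recruiting more agents, or by asking each of them more questions?

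We show that no subexponential distribution-free bound exists at any positive noise rate. Beyond that, the answer depends on what kind of number the flip probability $p$ is (Table 1). Recall that an *algebraic integer* is a root of a monic integer polynomial, and that $t$ is an *algebraic unit* if both $t$ and $1/t$ are algebraic integers.

| Odds $p/(1-p)$ | Agents needed for the worst distribution |
|---|---|
| Algebraic unit | No finite number, for all large $n$ |
| Any other algebraic number | $2^{\Theta(n)}$ |
| Any transcendental number | Finite, but $2^{\omega(n)}$ |
| Almost every number | $2^{\Theta(n^2)}$ |

Table 1: Distribution-free aggregation at a fixed, known noise rate, with any number of labels per agent.

The distributions behind Table 1 do not distinguish all concepts from one another, as Zhang and Conitzer assume for exact recovery. Our second result restores this assumption, with every two concepts $\Omega(1/n)$ apart. All the lower bounds persist if each agent gives one label, yet on the same distributions $O(n\log n)$ agents suffice if each gives two. So a second question can be worth more than any number of additional agents.

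Both results come from one construction, which encodes a prescribed integer polynomial in the probability that an agent accepts a single data point. Below we set up the model, prove the classification, and then turn to exact recovery.

### Related Work

Apart from Zhang and Conitzer (2019), the closest work is on *linear social choice with few queries* (Ge et al. 2026). There, voters have linear utilities drawn from an unknown population, and queries may point in any direction. One comparison per voter identifies the population's mean but not its second moment, and two identify the whole population. In our setting the population belongs to a known finite family and is determined by its mean. It is the data distribution that hides this mean. Identifiability from small groups of samples is also studied for general mixtures (Vandermeulen and Scott 2019).

*Attribute noise* (Goldman and Sloan 1995; Bshouty, Jackson, and Tamon 2003) also involves independent flips, but the learner sees a corrupted Boolean example with its correct label. Here the example is real-valued and uncorrupted, and the label comes from a corrupted concept. Results on *bounded label noise* (Massart and Nédélec 2006) require every point to be labeled correctly with probability above one half. That condition can fail in our setting.

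The unit condition has appeared in the study of *biased coins*. It says that $p$ is a root of an integer polynomial whose values at $0$ and $1$ lie in $\{-1,1\}$. In that form it occurs in work of Dougherty, Mauldin, and Yingst (2007) on Bernoulli measures, where arbitrary events on finitely many coins are allowed. Our event must be a single halfspace, and its dimension must be optimal up to a constant factor. We also use the standard device of merging many linear equations into one (as in Karp 1972), and a transcendence measure due to Nesterenko (1974).

## The Distribution-Free Linear Model

A small instance already shows what can go wrong.

**Example 1.** Every agent is shown $x=(-3,1,1,1,1)$. An agent with weights $c$ answers $-c_1$, unless $c_2,\dots,c_5$ all agree, in which case she answers with their common sign. Let the ground truth be $(1,1,1,1,1)$, and write $q=1-p$ and $\rho=q-p$. An agent then accepts $x$ with probability
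$$p+q^5-p^5=\frac12+\frac{\rho(\rho^4+10\rho^2-3)}{16}.$$
This equals $1/2$ when $\rho^2=2\sqrt7-5$, that is, when $p\approx0.23$. At that rate the opposite ground truth also produces fair coin tosses. The two ground truths disagree on $x$, and no survey can tell them apart.

We now fix notation. The concept class is $\{-1,1\}^n$, and $c$ labels $x\in\mathbb R^n$ by $\operatorname{sgn}(c\cdot x)$. A point is *tie-free* if $c\cdot x\ne0$ for every $c$. Following Zhang and Conitzer, we consider only distributions $\mathcal D$ on tie-free points. We write $d(c,c')$ for the probability that $c$ and $c'$ disagree on $x\sim\mathcal D$.

At noise rate $\eta\in(0,1)$, each coordinate of the ground truth $c^*$ is independently replaced by a random sign with probability $\eta$. Throughout,
$$p=\frac\eta2,\qquad q=1-p,\qquad \rho=1-\eta,\qquad t=\frac pq\in(0,1).$$
Each of $m$ agents draws her own noisy copy of $c^*$ and uses it to label $\ell$ independent points from $\mathcal D$. Logarithms written $\log$ are base $2$. Unless stated otherwise, hidden constants may depend on $\eta$.

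**Definition 1** (Agent Complexity)**.** $M(n,\eta)$ is the least $m$ for which some $\ell$ and some algorithm achieve the following. For every $\mathcal D$ and every $c^*$, the output $h$ satisfies $d(h,c^*)\le1/4$ with probability at least $3/4$. The algorithm may know $\eta$ and $\mathcal D$. If there is no such $m$, then $M(n,\eta)=\infty$.

## Tight Bounds for Arbitrary Distributions

**Theorem 1** (Classification of Noise Rates)**.** *Fix $\eta\in(0,1)$.*

1. *If $t$ is an algebraic unit, then $M(n,\eta)=\infty$ for all large $n$. Otherwise $M(n,\eta)$ is finite for every $n$.*
2. *If $t$ is algebraic and not a unit, then $M(n,\eta)=2^{\Theta(n)}$.*
3. *If $p=a/b$ in lowest terms and $n\ge C\log b$, then $b^{n/C}\le M(n,\eta)\le b^{Cn}$. Here $C$ depends only on a positive lower bound for $\eta$.*
4. *If $t$ is transcendental, then $M(n,\eta)=2^{\omega(n)}$.*
5. *For Lebesgue-almost every $\eta$, $M(n,\eta)=2^{\Theta(n^2)}$.*

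We comment on the scope of the theorem first, and then prove it.

**Dependence on $\eta$.** The impossible rates are dense. Indeed, for any $s>2$ in the dense ring $\mathbb Z[\sqrt2]$, the root $t\in(0,1)$ of $X^2-sX+1$ is a unit. So no distribution-free guarantee holds on any interval of rates, however small the noise. Rational rates are never impossible, but by part 3 the exponent grows in proportion to the number of digits in the denominator.

**Dependence on $\mathcal D$.** The lower bounds use a point mass at an integer vector $x$ whose scores $c\cdot x$ are all odd. Adding independent uniform noise from $[-\frac1{2n},\frac1{2n}]$ to each attribute changes no label. The bounds therefore hold for a *translate* of a distribution covered by Theorem 3 of Zhang and Conitzer. They also survive multiplying $x$ by one random sign, which makes each attribute symmetric. In contrast, their algorithm needs only polynomially many agents once the signs of the attributes are independently symmetric.

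**Proposition 1.** *Suppose $\mathcal D$ is invariant under negating any single coordinate. With $\ell=1$ and $m\ge 2n^2\ln(n/\delta)/(\rho\varepsilon)^2$, the rule $h_i=\operatorname{sgn}\sum_j\operatorname{sgn}(x^j_i)y^j$ achieves $d(h,c^*)\le\varepsilon$ with probability at least $1-\delta$.*

**Size of the attributes.** Our general construction uses very large integers. Two of its consequences already hold with small ones.

**Proposition 2.** *Consider only point masses at vectors $(-W,1,\dots,1)$, where $0<W<n$ is an integer. For every $\eta$, these require $2^{\Omega(n)}$ agents. Moreover, every nonempty open interval of rates contains an $\eta$ at which one of them makes aggregation impossible.*

Both propositions are proved in the appendix.

### Reduction to a Single Data Point

Let $\pi_x(c)$ be the probability that an agent accepts $x$ when the ground truth is $c$. Define the *gap*
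$$\gamma_n=\min\{|\pi_x(c)-\pi_x(c')| : x\text{ tie-free},\ c\cdot x>0>c'\cdot x\}.$$
The minimum exists because only finitely many label patterns occur.

**Lemma 1.** *We have $M(n,\eta)\ge1/(2\gamma_n)$. Conversely, if $\gamma_n>0$, then $\ell=1$ and $m\ge2\ln(2^n/\delta)/(\varepsilon\gamma_n^2)$ suffice for error $\varepsilon$ and confidence $1-\delta$ under every $\mathcal D$.*

*Proof.* Let $x,c,c'$ attain the minimum, and let $\mathcal D$ be the point mass at $x$. Each agent reveals one bit, whatever $\ell$ is. The data under $c$ and under $c'$ are thus within total variation distance $m\gamma_n$. A successful algorithm labels $x$ correctly with probability at least $3/4$ in both cases, so $m\gamma_n\ge1/2$.

For the converse, output a concept of maximum likelihood. Fix $c$ with $d(c,c^*)>\varepsilon$. By Markov's inequality for the square root of the likelihood ratio, $c$ is at least as likely as $c^*$ with probability at most
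$$\Big(\mathbb E_x\Big[\sqrt{\pi_x(c)\pi_x(c^*)}+\sqrt{(1-\pi_x(c))(1-\pi_x(c^*))}\Big]\Big)^m.$$
The expression in brackets is at most $1-(\pi_x(c)-\pi_x(c^*))^2/2$. The probability is therefore at most $\exp(-m\varepsilon\gamma_n^2/2)$. A union bound over $c$ finishes the proof. □

It remains to estimate $\gamma_n$. For a nonzero integer polynomial $Q$, let $\|Q\|$ be the sum of the absolute values of its coefficients. Define its *size* as $\max\{\deg Q,\log\|Q\|\}$. Size is subadditive under multiplication. We use one external result.

**Fact 1** (Nesterenko 1974)**.** *For almost every real $\xi$ there is a constant $C$ such that $|Q(\xi)|\ge2^{-Ck^2}$ for all $k\ge1$ and all nonzero integer polynomials $Q$ of size at most $k$.*

### Upper Bounds

*Proof of Theorem 1, upper bounds.* Let $x$ be tie-free with $c\cdot x>0>c'\cdot x$. Write $c^S$ for $c$ with the coordinates in $S$ negated. Then $\pi_x(c)-\pi_x(c')=q^nG(t)$, where
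$$G(X)=\sum_{S\subseteq[n]}X^{|S|}\big(\mathbb I[c^S\cdot x>0]-\mathbb I[(c')^S\cdot x>0]\big).$$
This integer polynomial has size at most $n$. Its constant term is $1$, and its coefficient of $X^n$ is $-1$. If $G(t)=0$, then $t$ and $1/t$ are both algebraic integers. Hence $\gamma_n>0$ unless $t$ is a unit.

Suppose $t$ is algebraic and not a unit. Choose a positive integer $A$ such that $At$ is an algebraic integer. Then $A^nG(t)$ is a nonzero algebraic integer, so the product of its images under the embeddings of $\mathbb Q(t)$ in $\mathbb C$ has absolute value at least $1$. There are a constant number of images, each of absolute value $2^{O(n)}$. Thus $\gamma_n\ge2^{-O(n)}$.

If $p=a/b$, then $t$ is a rational in $(0,1)$ and so is not a unit. The gap is a nonzero multiple of $b^{-n}$, which gives $\gamma_n\ge b^{-n}$.

Finally, Fact 1 gives $\gamma_n\ge2^{-O(n^2)}$ for almost every $t$, and hence for almost every $\eta$. Lemma 1 turns these estimates into the claimed bounds. □

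### Lower Bounds

We now show that essentially any integer polynomial that is small at $t$ can be turned into a hard data point. Two restrictions must be handled: the constant term is forced to be $1$, and the low-order coefficients cannot be large.

Write a concept as $(\sigma_0,\dots,\sigma_N,\beta_1,\beta_2,\beta_3)$. Put $z_i=(1-\sigma_0\sigma_i)/2\in\{0,1\}$ for $i\in[N]$, and let $|z|=\sum_iz_i$. Given an affine function $L(z)$ with integer coefficients, define $x_L$ by
$$(\sigma,\beta)\cdot x_L=4\sigma_0L(z)+3\beta_1-\beta_2-\beta_3.$$
Since $\sigma_0z_i=(\sigma_0-\sigma_i)/2$, the right side is an integer linear form. It is always odd, so $x_L$ is tie-free.

Let $c^+$ and $c^-$ have every $\sigma_i=1$, with $\beta=(1,1,1)$ and $\beta=(-1,-1,-1)$ respectively. They disagree on $x_L$ when $L(0)=0$. Put $\Delta_L=\pi_{x_L}(c^+)-\pi_{x_L}(c^-)$.

**Lemma 2.** *We have $\Delta_L=\rho q^{N+1}\big(F_L(t)+t^{N+1}F_L(1/t)\big)$, where*
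$$F_L(X)=\sum_{z:\,L(z)=0}X^{|z|}-\frac{X}{(1+X)^2}\sum_{z:\,|L(z)|=1}X^{|z|}.$$

*Proof.* Let $\varphi=3\beta_1-\beta_2-\beta_3$. The label is $\operatorname{sgn}\varphi$ if $|\varphi|>4|L(z)|$, and is $\operatorname{sgn}(\sigma_0L(z))$ otherwise. Passing from $c^+$ to $c^-$ negates $\varphi$ in distribution and does not affect $\sigma$. Given $\sigma$, the difference in acceptance probabilities is therefore
$$\Pr[\varphi>4|L(z)|]-\Pr[\varphi<-4|L(z)|],$$
computed under $c^+$.

Now $\operatorname{sgn}\varphi=\beta_1$ and $|\varphi|\in\{1,3,5\}$, with $\varphi=5$ only at $\beta=(1,-1,-1)$. So the difference is $\rho$ if $L(z)=0$. It is $qp^2-pq^2=-\rho pq$ if $|L(z)|=1$, and it is $0$ otherwise.

Each $z$ has probability $q^{N+1}(t^{|z|}+t^{N+1-|z|})$. Also, $X/(1+X)^2$ equals $pq$ at both $X=t$ and $X=1/t$. Summing over $z$ gives the formula. □

Define
$$s=t+\frac1t,\qquad r=\frac1s\in\Big(0,\frac12\Big),\qquad \omega_k=r^k\,(t^{2k}+t^{-2k}).$$
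The next lemma converts an approximation of $\omega_k$ into a hard point. The approximating polynomial may take order $k^2$ bits to write down, while the point has only $O(k)$ coordinates. This is what allows the quadratic exponent.

**Lemma 3** (Realization Lemma)**.** *Let $k\ge8$ and $K\ge1$. Let $Q$ be an integer polynomial with $\deg Q\le k$ and $\|Q\|\le K^k$. Then there is an affine $L$ with $L(0)=0$, on $N\le(\lceil4K\rceil^4+13)k$ variables, such that $|\Delta_L|\le|Q(r)-\omega_k|$.*

*Proof.* Put $Q^*(Y)=Y^kQ(1/Y)$ and
$$R(X)=1+X^{4k}-X^{2k}Q^*(X+1/X).$$
The nonconstant terms of $R$ have degrees in $[k,4k]$ and coefficients of absolute value at most $(2K)^k$. We build $L$ with $F_L=R$.

Write $R=1+R_+-R_-$, where $R_+$ and $-R_-$ collect the positive and the negative nonconstant terms. Define nonnegative integers $\mu_{j,\tau}$ by
$$\sum_j\mu_{j,0}X^j=R_+,\qquad \sum_j\mu_{j,1}X^j=(X^{-1}+2+X)R_-.$$
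Let $H=\lfloor(k-3)/2\rfloor\ge k/4$ and $\Lambda=\lceil4K\rceil^4$. Then $\mu_{j,\tau}\le4(2K)^k\le\Lambda^H$. If $\mu_{j,\tau}>0$, then $2H+2\le j\le4k+1$.

The vector $z$ consists of the following $0/1$ variables:

- a switch $g$;
- a selector $g_{j,\tau}$ for each pair with $\mu_{j,\tau}>0$;
- digit indicators $u_{i,a}$ and $v_{i,a}$, for $0\le i<H$ and $0\le a<\Lambda$;
- padding variables $w_1,\dots,w_{4k}$.

Thus $4k\le N\le(\Lambda+13)k$. Consider the homogeneous equations
$$\sum_{j,\tau}g_{j,\tau}=g,\qquad \sum_au_{i,a}=g,\qquad \sum_av_{i,a}=g\quad(0\le i<H),$$
$$\sum_{i,a}a\Lambda^i(u_{i,a}+v_{i,a})=\sum_{j,\tau}(\mu_{j,\tau}-1)g_{j,\tau},$$
$$w_i=\sum_{(j,\tau):\ j-2H-2\ge i}g_{j,\tau}\quad(1\le i\le4k).$$

The only solution with $g=0$ is $z=0$. If $g=1$, exactly one pair $(j,\tau)$ is selected, and the indicators spell two $H$-digit numbers in base $\Lambda$ with sum $\mu_{j,\tau}-1$. There are exactly $\mu_{j,\tau}$ such ordered pairs of numbers. Each resulting solution has $|z|=2+2H+(j-2H-2)=j$.

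List the equations as $E_1(z)=0,E_2(z)=0,\dots$, and set
$$L(z)=\sum_jg_{j,1}+\sum_{\nu\ge1}\Gamma^\nu E_\nu(z).$$
For a large enough integer $\Gamma$, every $z$ that violates an equation has $|L(z)|\ge2$. We have $L(0)=0$, and $L=\tau$ on solutions that select $(j,\tau)$. Hence $F_L=1+R_+-R_-=R$.

Finally, $R(t)=(t+t^3)^k(\omega_k-Q(r))$ and $R(1/t)=t^{-4k}R(t)$. Since $N\ge4k$ and $q=1/(1+t)$, Lemma 2 gives
$$|\Delta_L|\le2\left(\frac{t+t^3}{(1+t)^4}\right)^k|Q(r)-\omega_k|.$$
The fraction is at most $1/4$, which proves the lemma. □

The pigeonhole principle gives polynomials whose values at $r$ are close to zero, but we need a value close to $\omega_k$. For this we need small values at every scale. Let $\kappa(j)$ be the least size of an integer polynomial $Q$ with $2^{-j-1}<|Q(r)|\le2^{-j}$. The appendix proves the following.

**Lemma 4.** *For integers $j\ge1$:*

1. *if $p=a/b$ in lowest terms, then $\kappa(j)\le j/\log b+4\log b$;*
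2. *if $t$ is transcendental, then $\kappa(j)=o(j)$;*
3. *for almost every $\eta$, $\kappa(j)=O(\sqrt j)$.*

*Proof of Theorem 1, lower bounds.* Let $\lambda_n$ be the least $|\Delta_L|$ over integer affine $L$ on $n-4$ variables with $L(0)=0$. Unused variables do not change $\Delta_L$, so $\lambda_n$ is nonincreasing. Since $\gamma_n\le\lambda_n$, Lemma 1 gives $M(n,\eta)\ge1/(2\lambda_n)$. We bound $\lambda_n$ in each case.

*Every rate.* For $L=2\sum_iz_i$ we have $F_L=1$. So $\lambda_n\le\rho(q^{n-3}+p^{n-3})=2^{-\Omega(n)}$, which proves part 2.

*Units.* If $t$ is a unit, then $s$ is an algebraic integer. Fix $k\ge8$ at least as large as its degree. The numbers $T_i=t^i+t^{-i}$ satisfy $T_{i+1}=sT_i-T_{i-1}$, so $T_{2k}\in\mathbb Z[s]$. Reducing modulo the minimal polynomial of $s$ writes $T_{2k}$ as an integer combination of $1,s,\dots,s^k$. Multiplying by $r^k$ gives $\omega_k=Q(r)$ for an integer polynomial $Q$ of degree at most $k$. Lemma 3, with $K$ large enough, yields $\lambda_n=0$ for all large $n$. This proves part 1.

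*The remaining cases.* Suppose that $k\ge8$ and that $J\le2^k$ is an integer with $\kappa(j)\le k$ for all $1\le j\le J$. Let $Q_j$ attain $\kappa(j)$.

We approximate $\omega_k$ greedily. Start with the nearest integer, which leaves error at most $1/2$. At step $j$ the error is at most $2^{-j}$. Adding the best integer multiple of $Q_j$ reduces it to at most $2^{-j-1}$, using a multiplier of absolute value at most $2$. After $J$ steps we have a polynomial $Q$ of degree at most $k$ with
$$|Q(r)-\omega_k|\le2^{-J-1},\qquad \|Q\|\le t^{-2k}+1+2\cdot4^k\le(8/t^2)^k.$$

Apply Lemma 3 with $K=8/t^2$. It gives a constant $C_0$, depending only on a lower bound for $\eta$, such that $\lambda_n\le2^{-J-1}$ whenever $n\ge C_0k$. Take $k=\lfloor n/C_0\rfloor$. Lemma 4 permits the following choices of $J$.

- If $p=a/b$ and $k\ge8\log b$, take $J=\lfloor(k\log b)/2\rfloor$.
- If $t$ is transcendental, take $J=Ak$ for any fixed positive integer $A$, once $k$ is large.
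- For almost every $\eta$, take $J=\lfloor\alpha k^2\rfloor$ for a small constant $\alpha>0$.

These prove parts 3, 4 and 5. □

The exceptional set in part 5 is not confined to algebraic rates. In fact, no function bounds the complexity at all rates where it is finite.

**Corollary 1.** *For every $f:\mathbb N\to[1,\infty)$ there is an $\eta$ such that $M(n,\eta)$ is always finite and exceeds $f(n)$ for infinitely many $n$.*

*Proof.* The gap $\gamma_n$ is continuous in $\eta$. So for each $k$, the rates with $\gamma_n<1/(2f(n))$ for some $n\ge k$ form an open set. This set is dense because it contains every rate with unit odds. By Baire's theorem, the intersection of these sets contains a transcendental number. Apply Lemma 1 and part 1 of Theorem 1. □

## Exact Recovery: One Label vs. Two

A point mass distinguishes very few concepts, and one might suspect that this causes the lower bounds. With one label per agent, it does not.

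**Theorem 2** (Well-Separated Concepts)**.** *Fix $\eta\in(0,1)$. For every $n\ge12$ there is a distribution $\mathcal D$ on $O(n)$ tie-free integer points with the following properties.*

1. *Any two distinct concepts satisfy $d(c,c')=\Omega(1/n)$.*
2. *With $\ell=1$, recovering every $c^*$ with probability $3/4$ is subject to all the lower bounds of Theorem 1. In particular, it takes $2^{\Omega(n)}$ agents for every $\eta$ and $2^{\Omega(n^2)}$ for almost every $\eta$, and it is impossible for large $n$ if $t$ is a unit.*
3. *With $\ell=2$, $O(n\log(n/\delta))$ agents suffice to recover every $c^*$ with probability $1-\delta$.*

**Tradeoff between $m$ and $\ell$.** Under the assumptions of Zhang and Conitzer, a sufficient budget of labels can always be spread over distinct agents. Here a budget of the same order works when the labels come in pairs, and fails when they come singly.

*Proof.* Write concepts as $(\sigma_0,\dots,\sigma_{n-4},\beta)$. We need points that separate concepts while revealing nothing about $c^+$ versus $c^-$. Consider
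$$L^\circ(z)=1-z_1-2z_2-2z_3+10z_4-12z_5.$$
With $e_i$ denoting unit vectors, its only zero is $e_1$, and $|L^\circ|=1$ exactly at $0,e_2,e_3,e_4+e_5$. Therefore
$$F_{L^\circ}(X)=X-\frac{X(1+2X+X^2)}{(1+X)^2}=0,$$
and $\Delta_{L^\circ}=0$ at every noise rate.

The distribution $\mathcal D$ picks one of four groups uniformly, and then a uniform point from that group.

- **Group A** contains the points with scores $\sigma_i$, for $0\le i\le n-4$.
- **Group B** contains the four points with scores $\beta_1-\beta_2\pm\sigma_0$ and $\beta_1-\beta_3\pm\sigma_0$.
- **Group C** contains the copies of $x_{L^\circ}$ in which six distinct $\sigma$-coordinates play the roles of $\sigma_0,\dots,\sigma_5$. Any of them may play $\sigma_1$. The other five must be among the first nine.
- **Group D** contains one point $x_L$ with $L(0)=0$ and $|\Delta_L|=\lambda_n$.

There are $O(n)$ points, each of probability $\Omega(1/n)$. Let $y_2^\pm$ and $y_3^\pm$ be a concept's labels on Group B. For $i\in\{2,3\}$,
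$$y_i^++y_i^-=\beta_1-\beta_i,\qquad y_i^+-y_i^-=\sigma_0(1+\beta_1\beta_i).\tag{1}$$

*Part 1.* Group A determines $\sigma$. By (1), Group B determines $\beta$, except that it does not separate $(1,1,1)$ from $(-1,-1,-1)$. For a given $\sigma$, a point $x_L$ separates these two whenever $L(z)=0$.

If $\sigma$ is constant, then $z=0$ and Group D separates them. Otherwise, five of the first nine coordinates share a sign, and some coordinate has the opposite sign. Let the latter play $\sigma_1$ and the former play the other five roles. Then $z=e_1$, so this point of Group C separates them.

*Part 2.* Each point in Group A has the same label distribution under $c^+$ and $c^-$. So does each point in Group B, because $\beta_1-\beta_i$ is symmetric and independent of $\sigma_0$. So does each point in Group C, by Lemma 2. With $\ell=1$, the data under $c^+$ and $c^-$ are thus within total variation distance $m\lambda_n$. Hence $m\ge1/(2\lambda_n)$, and the bounds on $\lambda_n$ from the proof of Theorem 1 apply.

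*Part 3.* Each point in Groups A and B has probability $\Omega(1/n)$. An agent receives any given ordered pair from Group B with probability at least $1/256$. By Chernoff bounds, $O(n\log(n/\delta))$ agents let us estimate the following to within $\rho^2(1-\rho^2)/10$, with probability $1-\delta$: the mean label of each such point, and the mean product of labels on each such pair.

Write $c^*=(\sigma^*,\beta^*)$. The means on Group A are $\rho\sigma_i^*$, which reveals $\sigma^*$. By (1), $\mathbb E[y_i^++y_i^-]=\rho(\beta_1^*-\beta_i^*)$. This reveals $\beta^*$, or else shows that its three coordinates are equal. In the latter case,
$$\mathbb E[(y_2^++y_2^-)(y_3^+-y_3^-)]=\mathbb E[\sigma_0(\beta_1-\beta_2+\beta_3-\beta_1\beta_2\beta_3)]=\rho^2(1-\rho^2)\sigma_0^*\beta_1^*.$$
The left side is a signed sum of four estimated quantities. Our estimates determine its sign, and hence $\beta_1^*$. □

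## Discussion

The distributional assumption of Zhang and Conitzer can be weakened to sign symmetry at polynomial cost, if approximate recovery is the goal. It cannot be dropped. Without it, even a learner who knows the distribution and the exact noise process needs exponentially many agents, and at a dense set of rates cannot succeed at all.

These limits concern data that the designer does not control. A designer who may pose arbitrary cases can ask about one attribute at a time and take majorities.

Several questions remain open. We do not know the worst case for attributes that are integers bounded by a constant, or for i.i.d. attributes that are not symmetric. We also do not know whether Theorem 2 has an analogue separating $\ell$ from $\ell+1$ labels for every $\ell$.

# Omitted Proofs

## Proof of Proposition 1

Let $I_i$ be the probability that negating $x_i$ changes $\operatorname{sgn}(c\cdot x)$. By the symmetry of $\mathcal D$, it does not depend on $c$. It equals the distance between any two concepts that differ only in coordinate $i$.

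Pairing $x$ with its reflection in coordinate $i$ gives $\mathbb E[\operatorname{sgn}(x_i)\operatorname{sgn}(c\cdot x)]=c_iI_i$. Averaging over the agent's concept gives $\mathbb E[\operatorname{sgn}(x_i^j)y^j]=\rho c_i^*I_i$.

By Hoeffding's inequality, a coordinate with $I_i\ge\varepsilon/n$ is wrong with probability at most $\exp(-m\rho^2\varepsilon^2/(2n^2))\le\delta/n$, however a zero sum is resolved. If all such coordinates are right, the triangle inequality gives $d(h,c^*)\le\varepsilon$. □

## Proof of Proposition 2

Take $W=n-2$. As in Example 1, an agent with weights $c$ answers $-c_1$ unless her last $n-1$ weights agree, in which case she answers with their common sign. The all-ones ground truth has score $1$, and negating its last coordinate gives score $-1$. The two acceptance probabilities differ by
$$q(q^{n-1}-q^{n-2}p)-p(p^{n-1}-p^{n-2}q)=\rho(q^{n-1}+p^{n-1}).$$
The argument of Lemma 1 now gives the first claim.

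For the second, let $\rho_1<\rho_2$ be the values of $1-\eta$ at two rates in the interval. Let $n\to\infty$, choosing $W$ so that $W+n-1$ is odd and $W/(n-1)\to(\rho_1+\rho_2)/2$. Under the all-ones ground truth, an agent's last $n-1$ weights sum to $(\rho+o(1))n$ with high probability.

The acceptance probability thus tends to $(1-\rho_1)/2<1/2$ at $\rho_1$, and to $1$ at $\rho_2$. For large $n$, it equals $1/2$ at some rate in between. At that rate it is also $1/2$ under the opposite ground truth, so aggregation is impossible. □

## Proof of Lemma 4

**Part 1.** In lowest terms, $r=a(b-a)/B$, where $B=a^2+(b-a)^2\in[b,b^2]$. Let $i=\lceil(j+1)/\log B\rceil$. Then some $y\in B^{-i}\mathbb Z$ lies in $(2^{-j-1},2^{-j}]$.

The numerator of $r$ is invertible modulo $B$. So we can choose $a_i\in\{0,\dots,B-1\}$ with $y-a_ir^i\in B^{-(i-1)}\mathbb Z$. Repeating this gives $y=a_0+a_1r+\dots+a_ir^i$, with $a_1,\dots,a_i\in\{0,\dots,B-1\}$ and $a_0\in\mathbb Z$.

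Since $r<1/2$, we have $|a_0|\le B$. The absolute values of the coefficients sum to at most $(i+1)B\le2^iB$. Hence
$$\kappa(j)\le i+\log B\le j/\log b+4\log b.$$

**Part 2.** Suppose an integer polynomial $Q$ has $|Q(r)|=2^{-\theta}$ with $j\le\theta<\infty$. Multiplying it by $2^{\lfloor\theta-j\rfloor}$ shows that
$$\kappa(j)\le\operatorname{size}(Q)+\theta-j.\tag{2}$$

For $i\ge3$, there are more than $2^{i^2}$ polynomials of degree less than $i$ with coefficients in $\{0,\dots,2^i\}$. Their values at $r$ lie in $[0,2^{i+1})$, so two of these values differ by at most $2^{i+1-i^2}\le2^{-i^2/2}$. Let $P_i$ be the difference of the two polynomials. It is nonzero and has size at most $2i$.

Since $t$ is transcendental, so is $r$. Hence $|P_i(r)|=2^{-\theta_i}$ with $i^2/2\le\theta_i<\infty$. Applying (2) to $P_i^{\lceil j/\theta_i\rceil}$ gives
$$\kappa(j)\le2i\lceil j/\theta_i\rceil+\theta_i.$$
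So $\limsup_j\kappa(j)/j\le4/i$ for every $i\ge3$, and $\kappa(j)=o(j)$.

**Part 3.** The map $\eta\mapsto r$ is a diffeomorphism from $(0,1)$ onto $(0,1/2)$. So for almost every $\eta$, Fact 1 gives a constant $C\ge1$ with $\theta_i\le Ci^2$ for all $i\ge3$.

Start with $Q=1$ and $y=j$. While $y\ge9C$, put $i=\lfloor\sqrt{y/C}\rfloor\ge3$, multiply $Q$ by $P_i$, and subtract $\theta_i$ from $y$. At each step $y/(8C)\le\theta_i\le y$. Thus $y$ stays nonnegative and decreases geometrically. Each step adds at most $2\sqrt{y/C}$ to the size of $Q$, for a total of $O(\sqrt j)$.

At the end, $|Q(r)|=2^{-(j-y)}$ with $0\le y<9C$. Multiplying $Q$ by $X^{\lceil9C\rceil}$ gives a value $2^{-\theta}$ with $j\le\theta\le j+O(1)$. By (2), $\kappa(j)=O(\sqrt j)$. □
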